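\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\du}{\,\mathrm{d}u}
\newcommand{\E}{\mathcal{E}}

\title{\LARGE\bf On the Long-Time Behavior of Recursively Computed Minimum Volume Outer Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to bound the reach set of a linear system is to replace, at each time step, a Minkowski sum of two ellipsoids by its minimum volume outer ellipsoid (MVOE). We determine the long-time behavior of this recursion, and of its continuous-time limit due to Chernousko, in every dimension and from every initial ellipsoid. The recursion is nonexpansive in a Hilbert metric. For controllable time-invariant systems, one scalar equation decides whether the ellipsoids converge or grow without bound, and gives their limit and the growth exponent of every semi-axis. In continuous time they converge if and only if the slowest mode decays at more than half the average rate, and the exponent formula extends to Lyapunov regular time-varying systems. Minimizing the trace instead, or clipping the parameter, gives convergence for every stable controllable system.
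\end{abstract}

\section{Introduction}
The reach sets $\mathcal{R}_t\subset\mathbb{R}^d$ of the linear system
\begin{equation}
x_{t+1}=F_tx_t+u_t,\qquad u_t\in\mathcal{U}_t,
\end{equation}
are generated by repeated Minkowski addition, $\mathcal{R}_{t+1}=F_t\mathcal{R}_t\,\dot{+}\,\mathcal{U}_t$. Even when $\mathcal{R}_0$ and the $\mathcal{U}_t$ are ellipsoids, $\mathcal{R}_t$ has $t+1$ summands. In guaranteed state estimation and online reachability, one therefore carries a single ellipsoid $\E_t\supseteq\mathcal{R}_t$ and updates it by
\begin{equation}
\E_{t+1}=\mathrm{MVOE}\left(F_t\E_t\,\dot{+}\,\mathcal{U}_t\right).
\label{mvoe}
\end{equation}
Ellipsoidal propagation goes back to Schweppe \cite{Schweppe}. The update (\ref{mvoe}), and the matrix differential equation obtained from it for $\dot{x}=F_tx+u$, are due to Chernousko \cite{Ch80,Ch94}.

A single step of (\ref{mvoe}) is well understood. It reduces to a scalar equation \cite{Ch80,MN,KV,DWP}, which Halder \cite{Halder} solves by a fixed point iteration and applies pairwise to sums of many ellipsoids. Pairwise minimization need not reproduce the optimum over all summands at once. In the reachability experiment of \cite[Table I]{HalderP}, the areas differ by about $9\%$ after ten steps.

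An estimator, however, runs indefinitely. For the Riccati recursion of Kalman filtering, one knows when the solution stays bounded, forgets its initial value and converges, and these facts can be explained by contraction \cite{Bougerol,CS}. The same questions for bounding ellipsoids have been studied in \cite{Ch94,Ovseevich,NP}. To the best of our knowledge, the available results concern stationary points and their local stability, special cases such as diagonal systems, and boundedness under the trace criterion. In particular, we do not claim as new the stationary point, or the fact that it may fail to exist for a stable system. What has been missing is a global theory. One obstacle is that (\ref{mvoe}), unlike the Riccati map, does not preserve inclusion.

We supply such a theory, in discrete and continuous time together.
\begin{enumerate}
\item After one scalar state is appended, the recursion becomes order preserving and homogeneous. It is therefore nonexpansive in a Hilbert metric. Under uniform controllability, bounded solutions forget their initial values exponentially fast (Theorem \ref{thm:contraction}).
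\item For time-invariant systems we find the limit of every solution, the exact condition for boundedness, and the growth exponent of every semi-axis (Theorem \ref{thm:lti}). In continuous time the ellipsoids converge if and only if every eigenvalue of $F$ has real part less than $\tr(F)/(2d)$. In discrete time, spectral radius below $1/\sqrt{d}$ guarantees convergence, and this threshold is sharp.
\item In continuous time, the exponent formula persists for time-varying systems, with Lyapunov exponents in place of eigenvalues (Theorem \ref{thm:ltv}).
\end{enumerate}

Section II sets up the recursion, and Section III proves these results. Section IV gives two algorithms that do not diverge on stable systems. Examples follow in Section V and conclusions in Section VI.

\subsection*{Preliminaries}
\subsubsection{Notations}
In discrete time, all time variables are integers, $t^+:=t+1$, and $\int_s^tf(u)\du$ means $\sum_{u=s}^{t-1}f(u)$. In continuous time, $t^+:=t$. The state transition matrix is $\Phi(t,s)$, and $y_+:=\max(y,0)$. The letters $c,C$ denote positive constants that do not depend on time. They may depend on the solutions considered, and may change from line to line.

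\subsubsection{Ellipsoids}
Centers evolve linearly and do not affect shapes, so we put them at the origin. The ellipsoid with shape matrix $P\succeq0$ is $\E(P):=\{P^{1/2}y:\|y\|\le1\}$. For $S,Y\succ0$ and $L$ of full row rank,
\begin{equation}
S^{-1}\succeq L^\top YL\iff LSL^\top\preceq Y^{-1},
\label{schur}
\end{equation}
since both sides say that $\|Y^{1/2}LS^{1/2}\|\le1$. In particular,
\begin{equation}
S^{-1}\succeq L^\top(LSL^\top)^{-1}L.
\label{proj}
\end{equation}
For $P,\tilde P\succ0$, let
\[
\delta(P,\tilde P):=\min\{\log(ab):a,b\ge1,\ P\preceq a\tilde P,\ \tilde P\preceq bP\}.
\]
This is Hilbert's projective distance \cite{LN} between $\diag(P,1)$ and $\diag(\tilde P,1)$. On each set $\{cI\preceq P\preceq CI\}$ it is comparable to the norm distance.

\section{Ellipsoids that Contain the Reach Set}
\subsection{The Recursion and Its Gain}
Let $\mathcal{U}_t=\E(Q_t)$ with $Q_t\succeq0$ and $Q_t\ne0$, and let $\E_t=\E(P_t)$ with $P_0\succ0$. In discrete time we assume $F_t\neq0$ and $F_tF_t^\top+Q_t\succ0$. In continuous time we assume that $F_t,Q_t$ are continuous. The standard outer parameterizations \cite{Ch94,KV} are
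\begin{subequations}\label{rec}
\begin{align}
P_{t+1}&=(1+h_t)\left(F_tP_tF_t^\top+h_t^{-1}Q_t\right),\label{recd}\\
\dot P_t&=F_tP_t+P_tF_t^\top+h_tP_t+h_t^{-1}Q_t.\label{recc}
\end{align}
\end{subequations}
We call $h_t>0$ the \emph{gain}. It equals $1/\beta$ in the notation of \cite{Halder}. Put $\alpha_t:=h_t/(1+h_t)$ and $X_t:=F_tP_tF_t^\top$ in discrete time. Put $\alpha_t:=h_t$ and $X_t:=P_t$ in continuous time.

In (\ref{recd}), the derivative of $\log\det P_{t+1}$ with respect to $\log h_t$ is
\begin{equation}
d\,\alpha_t-\tr\left((h_tX_t+Q_t)^{-1}Q_t\right).
\label{foc}
\end{equation}
It increases strictly from $-\operatorname{rank}Q_t$ to $\operatorname{rank}X_t$, so the minimizing gain is unique. In (\ref{recc}), one minimizes the time derivative of $\log\det P_t$. Both cases give the \emph{volume rule}
\begin{equation}
d\,\alpha_t^2=\tr\left(P_{t^+}^{-1}Q_t\right).
\label{vol}
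\end{equation}
We also consider the \emph{trace rule} $h_t^2=\tr Q_t/\tr X_t$, and the \emph{clipped rule}, whose gain is the smaller of the volume gain and a constant $h_{\max}>0$.

For all three rules, $P_t\succ0$ exists for all $t\ge0$. Indeed, in (\ref{recc}) the inequality $P_t\succeq\Phi(t,0)P_0\Phi(t,0)^\top$ bounds $h_t$ on each bounded interval, and there $\|Q_t\|/h_t\le C(1+\|P_t\|^{1/2})$.

\subsection{An Equivalent Parameterization}
Append a scalar $W_t>0$ that obeys $W_{t+1}=(1+h_t)W_t$, or $\dot W_t=h_tW_t$. It is determined up to a constant factor. Set
\[
w_t:=h_tW_t=\alpha_tW_{t^+},\qquad M_t:=P_t/W_t,
\]
and $K(t,u):=\Phi(t,u^+)Q_u\Phi(t,u^+)^\top$. Then (\ref{rec}) becomes
\begin{subequations}\label{lift}
\begin{align}
W_t&=W_s+\int_s^tw_u\du,\\
M_t&=\Phi(t,s)M_s\Phi(t,s)^\top+\int_s^t\frac{K(t,u)}{w_u}\du.
\end{align}
\end{subequations}
With $W_0=1$, this gives
\begin{equation}
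P_t=W_t\Phi(t,0)P_0\Phi(t,0)^\top+\int_0^t\frac{W_t}{W_{u^+}}\frac{K(t,u)}{\alpha_u}\du.
\label{unroll}
\end{equation}

Call the system \emph{uniformly controllable} if $F_t,Q_t$ are bounded and, for some integer $T\geq1$, we have $\int_s^{s+T}K(s+T,u)\du\succeq cI$ for all $s$. By (\ref{lift}) and the Cauchy--Schwarz inequality,
\[
(x^\top P_tx)^{1/2}\ge\int_s^t\left(x^\top K(t,u)x\right)^{1/2}\du .
\]
Taking $s=t-T$, for which $K(t,u)$ is uniformly bounded, we see that uniform controllability implies
\begin{equation}
P_t\succeq cI\qquad\text{for all }t\ge0.
\label{below}
\end{equation}

\section{Analysis}
\subsection{Contraction}
Tildes refer to a second solution for the same system and the same rule.

\begin{lemma}\label{lem:sqrt}
For each of the three rules, if $P_t\preceq a\tilde P_t$ with $a\ge1$, then $\tilde h_t\le\sqrt{a}\,h_t$.
\end{lemma}
\begin{proof}
For the trace rule and the continuous-time volume rule, this follows from the explicit formulas. Clipping preserves the inequality. It remains to treat the discrete-time volume rule.

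Drop the index $t$, and assume $\tilde h>h$, as otherwise there is nothing to prove. The function $\theta(Y):=\tr((Y+Q)^{-1}Q)/d$ is order reversing, and $h/(1+h)=\theta(hX)$ by (\ref{foc}). With $k:=ah/\tilde h$, we have $hX\preceq k\tilde h\tilde X$. If $k\le1$, this would give $h\ge\tilde h$. Hence $k>1$.

After a congruence, $\tilde h\tilde X+Q=I$ and $Q=\diag(q_i)$, where the $q_i\in[0,1]$ have mean $\tilde h/(1+\tilde h)$. The function $\phi(q):=q/(q+k(1-q))$ is convex on $[0,1]$. By Jensen's inequality,
\[
\frac{h}{1+h}\ge\theta(k\tilde h\tilde X)=\frac1d\sum_{i=1}^d\phi(q_i)\ge\frac{\tilde h}{\tilde h+k}.
\]
Thus $h\ge\tilde h/k$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:order}
If $W_t\ge\tilde W_t$ and $M_t\preceq\tilde M_t$ hold at $t=s$, then they hold for all $t\ge s$, and
\begin{equation}
w_t/\tilde w_t\ge(W_t/\tilde W_t)^{1/2}\ge1.
\label{wratio}
\end{equation}
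\end{lemma}
\begin{proof}
Whenever the two inequalities hold, Lemma \ref{lem:sqrt} applies with $a=W_t/\tilde W_t$ and gives (\ref{wratio}). In discrete time, the claim now follows from (\ref{lift}) by induction.

In continuous time, multiply $W$ by $1+\varepsilon$, which makes both inequalities strict at time $s$. Suppose one of them first ceases to be strict at time $t$. Then $w\ge\tilde w$ on $[s,t]$, and (\ref{lift}) shows that both are still strict at $t$, a contradiction. Finally let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:contraction}
For each of the three rules, the following hold.

(a) The distance $\delta_t:=\delta(P_t,\tilde P_t)$ is nonincreasing.

(b) If the system is uniformly controllable and one solution is bounded, then all solutions are bounded, and $\delta_t\to0$ exponentially fast for any two of them.

(c) If, in addition, $F_t,Q_t$ are periodic (resp.\ constant), then all solutions converge exponentially fast to a unique periodic (resp.\ constant) solution.
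\end{theorem}
\begin{proof}
(a) Let $a,b$ attain the minimum that defines $\delta_s$. For $t\ge s$, put $r:=(W_t/W_s)/(\tilde W_t/\tilde W_s)$. Normalize $W_s=a$ and $\tilde W_s=1$. Lemma \ref{lem:order} gives
\begin{equation}
ar\ge1,\qquad P_t\preceq ar\tilde P_t.
\label{funk}
\end{equation}
Exchanging the solutions gives $b/r\ge1$ and $\tilde P_t\preceq(b/r)P_t$. Hence $\delta_t\le\log(ab)$.

(b) All solutions are bounded by (a). Fix $s$, put $t=s+T$, and keep the normalization above. By symmetry we may assume $a\ge b$.

There is an $\omega>0$, independent of $s$, such that $W_u/\tilde W_u\ge a^{2\omega}$ on $[s,t]$. In discrete time, (\ref{wratio}) gives $W_{u+1}/\tilde W_{u+1}\ge(W_u/\tilde W_u)^{1/2}$, so we may take $2\omega=2^{-T}$. In continuous time, $\tilde h$ is bounded by (\ref{below}), so $1\le\tilde W_u\le C$ on $[s,t]$. Since $W_u-\tilde W_u\ge a-1$, the ratio is at least $1+(a-1)/C\ge a^{1/C}$. In both cases, (\ref{wratio}) now gives $w_u\ge a^{\omega}\tilde w_u$.

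Let $J:=\int_s^tK(t,u)\tilde w_u^{-1}\du$. In this integral, $\tilde W_t/\tilde w_u\ge1/\tilde\alpha_u\ge c$. Hence $\tilde W_tJ\succeq cI$. As $\tilde P$ is bounded, $J\succeq\eta\tilde M_t$ for some $\eta\in(0,1)$ independent of $s$. By (\ref{lift}),
\[
M_t\preceq\tilde M_t-(1-a^{-\omega})J\preceq\nu\tilde M_t,
\]
where $\nu:=1-\eta(1-a^{-\omega})\ge a^{-\omega}$. Thus $P_t\preceq\nu ar\tilde P_t$, and $\nu ar\ge1$ because $ar\geq a^{2\omega}$. Together with $\tilde P_t\preceq(b/r)P_t$, this yields
\[
\delta_{s+T}\le\delta_s+\log\nu\le\delta_s-\eta\left(1-e^{-\omega\delta_s/2}\right).
\]
Since $\delta_s\le\delta_0$, the last term is at least a fixed fraction of $\delta_s$.

(c) Let $\Delta$ be a period. Applying (b) to $P_t$ and $P_{t+\Delta}$ shows that $(P_{n\Delta})_n$ is a Cauchy sequence. By (a), its limit is the initial value of a periodic solution, which attracts every solution by (b). For constant data, this solution also attracts its own time shifts. It therefore equals them and is constant.
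\end{proof}

\begin{remark}
A measurement update $P^{-1}\mapsto(1-\varrho)P^{-1}+\varrho Y$, with prescribed $\varrho\in[0,1)$ and $Y\succeq0$, preserves the relation $P\preceq a\tilde P$ for $a\ge1$. So part (a) remains true when such updates are interleaved with (\ref{rec}).
\end{remark}

\subsection{The Characteristic Equation}
For the rest of Section III we use the volume rule. In this subsection and the next, $F,Q$ are constant and $(F,Q^{1/2})$ is controllable. Write $\Phi(u):=\Phi(u,0)$ and $K(u):=\Phi(u)Q\Phi(u)^\top$.

If $z_i$ are the eigenvalues of $F$, define the \emph{exponents} $\lambda_1\ge\dots\ge\lambda_d$ as $\log|z_i|\in[-\infty,\infty)$ in discrete time, and as $\operatorname{Re}z_i$ in continuous time. We assume $\lambda_d<0$, that is, at least one mode is stable. For $\gamma\ge0$, put
\begin{align*}
\Pi_R(\gamma)&:=\int_0^Re^{\gamma u}K(u)\du,\\
N(\gamma)&:=\lim_{R\to\infty}\Pi_R(\gamma)^{-1},\qquad
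\tau(\gamma):=\tfrac1d\tr(N(\gamma)Q).
\end{align*}
The limit exists because $\Pi_R$ increases with $R$ and $\Pi_d\succ0$. Note that
\begin{equation}
\Pi_{s+R}=\Pi_s+e^{\gamma s}\Phi(s)\Pi_R\Phi(s)^\top.
\label{semigroup}
\end{equation}
Also let $\chi(\gamma):=(\int_0^\infty e^{-\gamma u}\du)^{-1}$. This equals $1-e^{-\gamma}$ in discrete time and $\gamma$ in continuous time.

Let $V_\gamma$ be the real spectral subspace of $F$ for the exponents with $2\lambda_i+\gamma\ge0$. Choose $L$ of full row rank with kernel $V_\gamma$. Bars denote the quotient system: $LF=\bar FL$, $L\Phi=\bar\Phi L$, and $\bar S:=LSL^\top$ for a shape matrix $S$. The matrix $\bar\Pi(\gamma):=\int_0^\infty e^{\gamma u}\bar K(u)\du$ is finite and positive definite. The first assertion below is a standard fact about minimum energy control, and we include its proof.

\begin{lemma}\label{lem:gram}
We have $N(\gamma)=L^\top\bar\Pi(\gamma)^{-1}L$, read as $0$ if $V_\gamma=\mathbb{R}^d$. The \emph{characteristic equation}
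\begin{equation}
\chi(\gamma)=\tau(\gamma)
\label{char}
\end{equation}
has a unique root $\gamma_*$, and $\gamma_*>0$.
\end{lemma}
\begin{proof}
By (\ref{proj}), $N\succeq L^\top\bar\Pi^{-1}L$, so $\ker N\subseteq V_\gamma$. A vector $x$ lies in $\ker N$ if and only if, for every $n$, we have $\Pi_R\succeq nxx^\top$ for large $R$. Hence $\ker N$ is $F$-invariant by (\ref{semigroup}).

If $N\neq0$, write $N=L_0^\top YL_0$ with $Y\succ0$ and $L_0$ of full row rank. By (\ref{schur}), $L_0\Pi_RL_0^\top\preceq Y^{-1}$ for all $R$. So the controllable quotient of the system by $\ker N$ has a bounded weighted Gramian, and all its exponents satisfy $2\lambda+\gamma<0$. Thus $\ker N=V_\gamma$. We may then take $L_0=L$, and obtain $Y\preceq\bar\Pi^{-1}$. This proves the formula.

The function $\tau$ is an infimum of continuous nonincreasing functions, so it is nonincreasing and left continuous. It is right continuous by the formula, because $V_\gamma$ does not change when $\gamma$ increases slightly. Since $\lambda_d<0$, controllability gives $\tau(0)>0=\chi(0)$. In continuous time, $\chi$ increases strictly to $\infty$. In discrete time, it increases strictly to $1$, and $\tau(0)<1$ because $FQF^\top\ne0$. (If $FQ=0$, controllability would force $Q\succ0$ and $F=0$.) The claim follows.
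\end{proof}

\subsection{Global Behavior of Time-Invariant Systems}
From now on, $L$ and bars refer to $\gamma_*$. Set $\alpha_*:=\chi(\gamma_*)$ and $W_0=1$. Since $\tau(\gamma_*)>0$, we have $\bar Q\ne0$.

Let $S_t:=\alpha_tP_{t^+}$. For $s\le t$ and $\ell:=t^+-s$, equations (\ref{vol}) and (\ref{lift}) give
\begin{subequations}\label{renew}
\begin{align}
\alpha_t&=\tfrac1d\tr(S_t^{-1}Q),\label{ra}\\
\frac1{\alpha_t}&=\frac{W_s}{w_t}+\int_0^\ell\frac{w_{t-u}}{w_t}\du,\label{rb}\\
S_t&=\frac{w_t}{W_s}\Phi(\ell)P_s\Phi(\ell)^\top+\int_0^\ell\frac{w_t}{w_{t-u}}K(u)\du.\label{rc}
\end{align}
\end{subequations}
This is a nonlinear renewal equation for the scalar function $w$. We first bound its solutions by a maximum principle.

\begin{lemma}\label{lem:growth}
We have $c\le h_t\le C$. For every $\gamma>\gamma_*$, there is a $C_\gamma$ such that
\begin{equation}
c\,e^{\gamma_*(t-s)}\le w_t/w_s\le C_\gamma e^{\gamma(t-s)},\qquad 0\le s\le t.
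\label{growth}
\end{equation}
\end{lemma}
\begin{proof}
It suffices to consider $\gamma$ so close to $\gamma_*$ that $V_\gamma=V_{\gamma_*}$.

\emph{Step 1.} By (\ref{below}), there is an $a\ge1$ with $P_0\preceq aP_s$ for all $s$. Lemma \ref{lem:sqrt} gives $h_s\le\sqrt a\,h_0$. The first inequality in (\ref{funk}), applied to $P_u$ and $\tilde P_u:=P_{s+u}$, gives $W_{s+u}/W_s\le aW_u$.

\emph{Step 2.} Suppose $w_te^{-\gamma t}$ is unbounded. Then it tends to infinity along a sequence of times $t\to\infty$ at which it attains its running maximum. At these times, $w_t/w_{t-u}\ge e^{\gamma u}$ for $0\le u\le t$. Hence (\ref{renew}) with $s=0$ gives
\[
S_t\succeq\Pi_{t^+}(\gamma),\qquad 1/\alpha_t\le1/w_t+1/\chi(\gamma).
\]
In the limit, (\ref{ra}) yields $\chi(\gamma)\le\tau(\gamma)$, which contradicts $\gamma>\gamma_*$. So $w_t$, and hence $W_t$, is at most $Ce^{\gamma t}$. By Step 1,
\begin{equation}
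W_t/W_s\le Ce^{\gamma(t-s)}.
\label{Wup}
\end{equation}

\emph{Step 3.} Let $m_t:=\max_{u\le t}\|\bar P_u\|$. By (\ref{vol}) and (\ref{proj}),
\[
d\,\alpha_u^2\ge\tr(\bar P_{u^+}^{-1}\bar Q)\ge\tr(\bar Q)/m_t\qquad(u^+\le t).
\]
Apply $L(\cdot)L^\top$ to (\ref{unroll}), and use (\ref{Wup}) and the exponential decay of $e^{\gamma u}\|\bar\Phi(u)\|^2$. This gives $m_t\le C+C\sqrt{m_t}$. Thus $\bar P_t$ is bounded, and $h_t\ge\alpha_t\ge c$. The upper bound in (\ref{growth}) now follows from (\ref{Wup}).

\emph{Step 4.} Fix $s\le t_1$. Let $\mu$ be the minimum of $w_te^{-\gamma_*(t^+-s)}/W_s$ over $[s,t_1]$, and let $t$ attain it. Then $w_t/W_s=\mu e^{\gamma_*\ell}$, and $w_t/w_{t-u}\le e^{\gamma_*u}$ for $0\le u\le t-s$.

Suppose that both $\mu\bar P_s\preceq\bar\Pi(\gamma_*)$ and $\mu<\alpha_*$. The first inequality, together with (\ref{rc}) and (\ref{semigroup}), gives $\bar S_t\preceq\bar\Pi(\gamma_*)$. So $\alpha_t\ge\tau(\gamma_*)=\alpha_*$ by (\ref{ra}) and (\ref{proj}). The second inequality and (\ref{rb}) give
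\[
\frac1{\alpha_t}>\frac{e^{-\gamma_*\ell}}{\alpha_*}+\int_0^\ell e^{-\gamma_*u}\du=\frac1{\alpha_*},
\]
a contradiction. As $\bar P_s$ is bounded, it follows that $\mu\ge c$ uniformly in $s$ and $t_1$. Since $w_s\le CW_s$, this proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $t_j\to\infty$, and suppose $w_{t_j-u}/w_{t_j}\to v(u)$ for every $u\ge0$. Put $\Sigma:=\int_0^\infty\bar K(u)v(u)^{-1}\du$. Then
\[
1/\alpha_{t_j}\to\int_0^\infty v(u)\du,\qquad S_{t_j}^{-1}\to L^\top\Sigma^{-1}L.
\]
Consequently,
\begin{equation}
\int_0^\infty\! v(u)\du\cdot\tr\bigg[\Big(\int_0^\infty\frac{\bar K(u)}{v(u)}\du\Big)^{-1}\bar Q\bigg]=d.
\label{limiteq}
\end{equation}
\end{lemma}
\begin{proof}
Take $s=0$ in (\ref{renew}). By (\ref{growth}) and dominated convergence, $1/\alpha_{t_j}$ has the stated limit and $\bar S_{t_j}\to\Sigma$. The matrices $S_t^{-1}$ are bounded, by (\ref{below}) and Lemma \ref{lem:growth}. Let $Z$ be any limit point of $S_{t_j}^{-1}$. By (\ref{proj}), $Z\succeq L^\top\Sigma^{-1}L$.

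For $R\ge d$, put $\Sigma_R:=\int_0^RK(u)v(u)^{-1}\du$. Truncating (\ref{rc}) gives $Z\preceq\Sigma_R^{-1}$, and (\ref{growth}) gives $\Sigma_R\succeq c\,\Pi_R(\gamma_*)$. Hence $Z\preceq N(\gamma_*)/c$. By Lemma \ref{lem:gram}, we can write $Z=L^\top YL$, and $Y\succeq\Sigma^{-1}$. Now (\ref{schur}) gives $L\Sigma_RL^\top\preceq Y^{-1}$. Letting $R\to\infty$, we obtain $Y=\Sigma^{-1}$. Finally, (\ref{limiteq}) is the limit of (\ref{ra}).
\end{proof}

Let $\sigma_1(t)\ge\dots\ge\sigma_d(t)$ be the lengths of the semi-axes of $\E(P_t)$. We can now prove the main result.

\begin{theorem}\label{thm:lti}
Let $(F,Q^{1/2})$ be controllable with $\lambda_d<0$, and let $\gamma_*$ be the root of (\ref{char}). Under the volume rule, the following hold for every $P_0\succ0$.

(a) We have $\alpha_t\to\alpha_*$ and $P_t^{-1}\to\alpha_*N(\gamma_*)$. Thus the ellipsoids tend to an elliptic cylinder with axis $V_{\gamma_*}$, which does not depend on $P_0$.

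(b) For $i=1,\dots,d$,
\begin{equation}
\lim_{t\to\infty}\frac1t\log\sigma_i(t)=\left(\lambda_i+\frac{\gamma_*}{2}\right)_+.
\label{exponents}
\end{equation}

(c) The ellipsoids are bounded if and only if $2\lambda_1+\gamma_*<0$. In that case, $P_t\to\Pi_\infty(\gamma_*)/\alpha_*$ exponentially fast.
\end{theorem}
\begin{proof}
(a) We adapt the extremal subsequence argument from the renewal theorem of Erd\H{o}s, Feller and Pollard \cite{EFP}. Fix $\Delta>0$, and choose $t_j\to\infty$ along which $w_{t+\Delta}/w_t$ tends to its upper limit $r$. By (\ref{growth}), $0<r<\infty$. After passing to a subsequence,
\[
\frac{w_{t_j-u}}{w_{t_j}}\to v(u),\qquad\frac{w_{t_j+\Delta-u}}{w_{t_j+\Delta}}\to v_1(u)
\]
for all $u\ge0$. In discrete time this follows by a diagonal argument. In continuous time it follows from the Arzel\`a--Ascoli theorem, and the limits are continuous. Indeed, $Y:=P^{-1}$ and $\dot Y=-YF-F^\top Y-hY-YQY/h$ are bounded, so $\dot h$ is bounded by (\ref{vol}), and $\log w$ is Lipschitz.

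The definition of $r$ gives $v_1\le v$. Both functions satisfy (\ref{limiteq}). The first factor there is strictly increasing in $v$, and the second is positive and nondecreasing. Hence $v_1=v$. By construction, $v_1(u+\Delta)=v(u)/r$, so $v(n\Delta)=r^{-n}$ for all $n$. Now (\ref{growth}) forces $r=e^{\gamma_*\Delta}$.

For the lower limit we get $v_1\ge v$, and the same argument applies. Thus $w_{t-u}/w_t\to e^{-\gamma_*u}$ for every $u$, and (a) follows from Lemmas \ref{lem:limit} and \ref{lem:gram}.

(b) Since $P_0\preceq C\,\Pi_d(\gamma)$, equations (\ref{rc}), (\ref{growth}) and (\ref{semigroup}) give
\[
c\,\Pi_t(\gamma_*)\preceq P_t\preceq C_\gamma\Pi_{t+d}(\gamma)\qquad(\gamma>\gamma_*).
\]
Moreover, $\Pi_{nd}(\gamma)=\sum_{j=0}^{n-1}e^{\gamma jd}\Phi(jd)\Pi_d(\gamma)\Phi(jd)^\top$ for every $\gamma$. Pass to a basis in which $F$ is block diagonal, with one block per distinct exponent, and replace $\Pi_d(\gamma)$ by $I$. This changes the eigenvalues of the sum by bounded factors. In a block with finite exponent $\lambda$, all singular values of $\Phi(u)$ are $e^{\lambda u+o(u)}$. A nilpotent block contributes a constant positive definite matrix. So the $i$th largest eigenvalue of $\Pi_t(\gamma)$ is $\exp((2\lambda_i+\gamma)_+t+o(t))$. Now let $\gamma\downarrow\gamma_*$.

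(c) By (a), $P_t$ is bounded exactly when $N(\gamma_*)$ is invertible, that is, when $V_{\gamma_*}=\{0\}$. The rate follows from Theorem \ref{thm:contraction}(c).
\end{proof}

The characteristic equation can often be made explicit.

\begin{corollary}\label{cor:ct}
In continuous time, $\gamma_*$ does not depend on $Q$. It is the root of
\begin{equation}
d\,\gamma_*=\sum_{i=1}^d(-2\lambda_i-\gamma_*)_+,
\label{water}
\end{equation}
namely
\[
\gamma_*=\max_{1\le k\le d}\frac{-2(\lambda_{d-k+1}+\dots+\lambda_d)}{d+k}.
\]
The matrices $P_t$ converge if $\lambda_1<\tr(F)/(2d)$. They grow exponentially if the reverse strict inequality holds. In the case of equality they are unbounded, with subexponential growth.
\end{corollary}
\begin{proof}
Multiply $\bar F\bar\Pi+\bar\Pi\bar F^\top+\gamma\bar\Pi+\bar Q=0$ by $\bar\Pi^{-1}$ and take the trace. This gives $d\,\tau(\gamma)=\sum_i(-2\lambda_i-\gamma)_+$ for every $\gamma$, and hence (\ref{water}). Writing the sum as a maximum of partial sums gives the closed form.

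The function $d\,\gamma-\sum_i(-2\lambda_i-\gamma)_+$ is strictly increasing on $\mathbb{R}$, and equals $2\tr F-4d\lambda_1$ at $\gamma=-2\lambda_1$. So $2\lambda_1+\gamma_*$ has the sign of $\lambda_1-\tr(F)/(2d)$.
\end{proof}

\begin{corollary}\label{cor:dt}
In discrete time, let $F$ have spectral radius $\rho<1$.

(a) If $\rho<1/\sqrt d$, then $P_t$ converges. For each $\rho\ge1/\sqrt d$, there is a system for which every solution is unbounded.

(b) If $Q$ has rank one and $\rho>0$, then $P_t$ converges if and only if $1-(\det F)^2\rho^{-2d}<d(1-\rho^2)$.
\end{corollary}
\begin{proof}
If $\rho=0$, then $\lambda_1=-\infty$ and $P_t$ converges. Otherwise, put $\gamma=-2\log\rho$. Convergence is equivalent to $\tau(\gamma)<\chi(\gamma)=1-\rho^2$. The quotient by $V_\gamma$ has dimension at most $d-1$, and
\[
\bar\Pi-\bar Q=\rho^{-2}\bar F\bar\Pi\bar F^\top\succeq0.
\]
Hence $\tau(\gamma)\le(d-1)/d$, with equality for $F=\diag(\rho,0,\dots,0)$ and $Q=I$. This proves (a). If $Q$ has rank one, taking determinants in the last display gives $1-d\,\tau(\gamma)=(\det F)^2\rho^{-2d}$, which proves (b).
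\end{proof}

\subsection{Time-Varying Systems}
A continuous-time system with bounded $F_t$ is \emph{Lyapunov regular}, with exponents $\lambda_1\ge\dots\ge\lambda_d$, if
\[
\Phi(t,s)=\Theta_te^{\Lambda(t-s)}\Theta_s^{-1},\qquad\Lambda=\diag(\lambda_i),
\]
for some continuous $\Theta_t$ with $\|\Theta_t\|+\|\Theta_t^{-1}\|\le e^{o(t)}$. Periodic systems are regular by Floquet's theorem. Bounded stationary ergodic systems are almost surely regular by the multiplicative ergodic theorem \cite{Arnold}.

\begin{theorem}\label{thm:ltv}
Consider a Lyapunov regular system with $\lambda_d<0$ and $cI\preceq Q_t\preceq CI$, and define $\gamma_*$ by (\ref{water}). Under the volume rule, every solution satisfies $t^{-1}\int_0^th_u\du\to\gamma_*$ and (\ref{exponents}). If, in addition, $F_t,Q_t$ are periodic and $\lambda_1<\frac1{2d}\sum_i\lambda_i$, then all solutions converge exponentially fast to one periodic solution.
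\end{theorem}
\begin{proof}
Let $H_t:=\int_0^th_u\du=\log W_t$. By (\ref{unroll}) and regularity, $\sigma_i(t)^2=e^{o(t)}p_i(t)$, where
\[
p_i(t):=e^{H_t+2\lambda_it}\Big(1+\int_0^te^{-H_u-2\lambda_iu}h_u^{-1}\du\Big).
\]
By (\ref{vol}), $c\le h_t\sigma_d(t)\le C$. Therefore
\[
\dot p_d=(2\lambda_d+h_t)p_d+1/h_t\le e^{o(t)}\sqrt{p_d},
\]
and so $p_d\le e^{o(t)}$. Together with (\ref{below}), this gives $e^{-o(t)}\le h_t\le C$. In particular, $H$ is Lipschitz. Put
\[
g_i(t):=\max_{0\le u\le t}(-2\lambda_iu-H_u),\quad q_i(t):=H_t+2\lambda_it+g_i(t).
\]
Then $\log p_i=q_i+o(t)$. On the other hand, (\ref{recc}) and (\ref{vol}) give
\[
\frac{\mathrm d}{\mathrm dt}\log\det P_t=2\tr F_t+2d\,h_t.
\]
By Liouville's formula, $\int_0^t\tr F_u\du=t\sum_i\lambda_i+o(t)$. Comparing the two expressions for $\log\det P_t$, we get
\begin{equation}
d\,H_t=\sum_ig_i(t)+o(t).
\label{balance}
\end{equation}

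We finish with the energy argument used for uniqueness in reflection problems \cite{Tanaka}. Let $b_i:=(-2\lambda_i-\gamma_*)_+$ and $q_i^*:=(2\lambda_i+\gamma_*)_+t$. Put $y_i:=g_i-b_it$ and $\xi:=H_t-\gamma_*t$. Then $q_i-q_i^*=\xi+y_i$. By (\ref{water}) and (\ref{balance}), $\xi=\frac1d\sum_iy_i+o(t)$.

Each $g_i$ is Lipschitz and nondecreasing, and increases only where $q_i=0$. Also $q_i\ge0$ and $q_i^*b_i=0$. So, almost everywhere,
\[
(\xi+y_i)\dot y_i=(q_i-q_i^*)(\dot g_i-b_i)=-q_ib_i-q_i^*\dot g_i\le0.
\]
As the $\dot y_i$ are bounded, the derivative of $\sum_iy_i^2+\frac1d(\sum_iy_i)^2$ is at most $o(t)$. Hence $y_i$ and $\xi$ are $o(t)$, which proves the first two claims.

In the periodic case, the hypothesis means that $\gamma_*<-2\lambda_1$, as in Corollary \ref{cor:ct}. Choose $\gamma$ between these numbers, so that $W_t\le Ce^{\gamma t}$. Step 1 of Lemma \ref{lem:growth} applies when $s$ is a multiple of the period. Since $h$ is bounded, (\ref{Wup}) follows for all $s\le t$. By Floquet's theorem, $e^{\gamma(t-s)}\|\Phi(t,s)\|^2$ decays exponentially in $t-s$. So Step 3, with $L=I$, shows that $P_t$ is bounded, and Theorem \ref{thm:contraction}(c) applies.
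\end{proof}

\section{Algorithms}
Theorem \ref{thm:lti} shows how the volume rule fails. The fast modes call for a large gain, and the same gain inflates the slow modes. Two inexpensive alternatives avoid this.

\begin{corollary}\label{cor:safe}
Let the system be uniformly controllable, with $\|\Phi(t,s)\|^2\le Ce^{-\varepsilon(t-s)}$ for $t\geq s$ and some $\varepsilon>0$. Use either the trace rule, or the clipped rule with $h_{\max}<\varepsilon$. Then all solutions are bounded and approach each other exponentially fast. For constant data, they converge to a unique equilibrium.
\end{corollary}
\begin{proof}
Put $m_t:=\max_{u\le t}\|P_u\|$. By Theorem \ref{thm:contraction}, it suffices to show that $m_t\le C+C\sqrt{m_t}$.

For the trace rule, view (\ref{rec}) as a stable linear Lyapunov equation. Its forcing term is $h_tX_t+Q_t/h_t$, with an additional $Q_t$ in discrete time. This term has trace at most $2(\tr X_t\tr Q_t)^{1/2}+\tr Q_t$. Variation of constants gives the bound.

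For the clipped rule, $W_t/W_s\le e^{h_{\max}(t-s)}$. At each time $u$, either $h_u=h_{\max}$ or (\ref{vol}) holds. In both cases, $\|Q_u\|/\alpha_u\le C(1+\|P_{u^+}\|^{1/2})$. The bound follows from (\ref{unroll}).
\end{proof}

The trace rule needs no knowledge of the stability margin. The clipped rule needs a lower bound on it, but does not depend on the choice of coordinates.

\section{Examples}
The statements below follow from the formulas of Section III and hold for every initial ellipsoid.

\subsection{2D Example}
Consider $\ddot y+2\zeta\dot y+y=u$, with $|u|\le1$ and $\zeta>0$. Its reach sets are bounded. By Corollary \ref{cor:ct}, the minimum volume ellipses converge if and only if $\zeta<2/\sqrt3$. With stronger damping, the long semi-axis and the area both grow with exponent
\[
\tfrac23\big(2\sqrt{\zeta^2-1}-\zeta\big).
\]

\subsection{3D Examples}
In discrete time, let $F=\diag(0.8,0,0)$ and $Q=I$. Then $\gamma_*=\log3$, and the volume grows like $(0.8\sqrt3)^{t+o(t)}$, where $0.8\sqrt3\approx1.386$. Yet the constant gain $h=1/4$ keeps (\ref{recd}) bounded. So the pairwise MVOE exceeds the jointly optimized parameterized ellipsoid of \cite{DWP,Halder} in volume by a factor exponential in the number of summands.

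Next consider the variational equation along a typical orbit of the Lorenz attractor, with a small ball of perturbations. The numerically reported Lyapunov exponents are about $(0.906,\,0,\,-14.572)$ \cite{Sprott}. For these values, Theorem \ref{thm:ltv} gives $\gamma_*\approx7.29$ and semi-axis exponents of about $(4.55,\,3.64,\,0)$. The leading exponent is five times that of the diameter of the true reach set.

\section{Conclusions}
The recursively computed MVOE has a global theory parallel to that of the Riccati equation, based on an order preserving lift and a Hilbert metric. The difference is that stability of the system does not ensure boundedness. Volume minimization adds $\gamma_*/2$ to every exponent, and for time-invariant systems the ellipsoids converge exactly when the shifted system is still stable. Two cases are not settled here: the exponents of time-varying systems in discrete time, and filters in which the measurement weight is also chosen to minimize volume.

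\end{document}
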